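\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vecs}{\mathbf{s}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Safe}{Safe}
\DeclareMathOperator{\core}{core}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\contrib}[1]{\smallskip\noindent\underline{\textsf{#1}}}

\title{\textbf{The Sharp Worst-Case Volume Exponent for Robust Matchings
with a Fixed Number of Attributes}}
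\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a one-to-one market with $n$ agents on each side. The agents of one
side have arbitrary strict preferences and distinct vectors of $m$ attributes.
Each agent of the other side ranks them by a weighted sum, using its own
\emph{salience vector} of weights. Ronen, Ravi and Kraus proposed comparing
matchings by the volume of the set of salience profiles at which they are
stable. How large a normalized volume can always be secured? Without a bound on
the number of attributes, the answer is $1/n!$. We prove that for every fixed
$m\ge2$ it is
\[
(n!)^{-\frac{m-1}{m+1}+o(1)}.
\]
The guarantee is attained by serial dictatorship under a ranking that depends
only on the attributes. For integer attributes, this ranking is computable in
pseudo-polynomial time. We also show that every such market has a profile and a
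stable matching at which all but an $\eps$ fraction of the salience vectors can
move by $n^{-1/3-o(1)}$ without harm, for any fixed $\eps\in(0,1)$. The exponent
$1/3$ is optimal for every fixed $m\ge2$. Both guarantees follow from a new
geometric theorem: from any $n$ points in $\R^m$ one can delete $o(n)$ points so
that, in every nonempty subset of the rest, a single point is optimal for at
least an $n^{-(m-1)/(m+1)-o(1)}$ fraction of all salience vectors.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

A stable matching~\cite{GS62} is computed from one set of preferences and must
often survive under another. If colleges revise what they look for in students,
blocking pairs may appear. With unstructured preferences, little can be
promised. Suppose that $n$ students agree on their ranking of $n$ colleges, each
with one seat, and that each college ranks the students independently and
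uniformly at random. Then every matching is stable with probability exactly
$1/n!$, so no choice of matching is better than any other.

Ronen, Ravi and Kraus~\cite{RRK26} argue that real preferences change in a more
limited way. Students are described by a few attributes, and what changes is
the weight, or \emph{salience}, that a college gives to each attribute. They
associate with each matching its \emph{robustness region}, the set of salience
profiles at which it is stable. They show that this region is a product of
polytopes and that its volume can be computed efficiently.

These tools evaluate a given matching. They leave open the question that
motivates the model: \emph{how much robustness does attribute structure
guarantee, and which matching delivers it?} It is not clear in advance that the
structure helps. With only two attributes, every student can be the best
candidate for a $1/n$ fraction of all salience vectors, just as in the
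unstructured case. We answer the question for every fixed number of attributes.

\head{Model overview.}
Side $A$ has fixed strict preferences, and its agents have distinct attribute
vectors $\vecu(a)\in\R^m_{\ge0}$, where $m\ge2$ is a constant. An agent $b\in B$
ranks $A$ by the scores $\vecs(b)\cdot\vecu(a)$, where $\vecs(b)$ lies in the
probability simplex. The robustness region of a matching $\mu$ is denoted by
$\cP_\mu$. Its normalized volume is the probability that $\mu$ is stable under
independent uniform saliences. Our main object is
\[
V_m(n):=\inf_{\text{markets}}\ \max_{\mu}\ \Vol(\cP_\mu),
\]
where the infimum is over all attribute vectors and all preferences of side $A$.
No profile is singled out, so the maximum is over all matchings. Every profile
has a stable matching, hence $V_m(n)\ge1/n!$. Throughout, we write
\[
\alpha:=\frac{m-1}{m+1}.
\]

\subsection{Summary of Contributions}

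All results concern the model above. The constants $c,C>0$ depend only on $m$,
and $n\ge3$.

\contrib{1. The volume law.}
We prove that
\[
\frac{c}{n^{\alpha}(\ln n)^{10\alpha}}\ \le\ V_m(n)^{1/n}\ \le\
\frac{C\ln n}{n^{\alpha}}
\]
(Corollary~\ref{cor:law}). Thus $V_m(n)=(n!)^{-\alpha+o(1)}$: two attributes
replace $n!$ by roughly its cube root, and three by roughly its square root. The
upper bound already holds for random attributes when side $A$ has a common list.
Likewise, the expected number of $B$-agents that can be kept out of all blocking
pairs is $n^{2/(m+1)+o(1)}$ in the worst case. In the unstructured example it is
about $\ln n$.

\contrib{2. One ranking attains the law.}
For every attribute set there is a ranking of $A$ under which serial
dictatorship meets the lower bound, whatever the preferences of $A$ are
(Theorem~\ref{thm:lower}). For attributes in $\{0,\dots,U\}^m$, it can be
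computed deterministically in time polynomial in $n$ and $U$. Ranking by a
weighted sum of the attributes is much worse. In the random markets above, with
high probability every such ranking gives volume at most $(n!)^{-(m-1)+o(1)}$
(Proposition~\ref{prop:linear}).

\contrib{3. A removal theorem for arbitrary point sets.}
Call a point set \emph{round} if each of its points is optimal for only a small
set of salience vectors. We show that deleting a small fraction of any point set
destroys all of its sufficiently round subsets (Theorem~\ref{thm:removal}). The
theorem assumes nothing about the spacing or distribution of the points.

\contrib{4. Drift and individual radii.}
The exponent $\alpha$ is unchanged if each salience is drawn independently and
uniformly from a ball of fixed radius around its own nominal value
(Theorem~\ref{thm:drift}). If the profile may be chosen along with the matching,
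then all but an $\eps$ fraction of $B$ can be given robustness radius
$n^{-1/3-o(1)}$, for any fixed $\eps\in(0,1)$. This exponent is optimal and does
not depend on $m$ (Theorem~\ref{thm:radius}).

\subsection{Related Work}

\head{Robust and uncertain matchings.}
The model, the robustness region and its factorization are taken
from~\cite{RRK26}. Preferences induced by attribute vectors were studied earlier
by Bhatnagar et al.~\cite{BGR08}. Robustness to ordinal changes is treated
in~\cite{CSS21,GMRV26}. Aziz et al.~\cite{Aziz20} study the problem of finding
the matching that is most likely to be stable. Zhang and Yokoo~\cite{ZY26}
consider it for random feature weights in school choice and prove that it is
NP-hard. We ask instead how large the optimum must be. To our knowledge, no
general guarantee beyond $1/n!$ was known in the salience model.

\head{Convex hulls and peeling.}
The exponent $(m-1)/(m+1)$ is familiar from Andrews' bound on the vertices of
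lattice polytopes~\cite{Andrews63} and from random polytopes in smooth
bodies~\cite{BL88}. The same scaling governs convex hull peeling of random
points~\cite{CS20}. These results concern lattice points or random points. An
arbitrary set can have $n$ hull vertices, and our theorem recovers the exponent
after a small deletion. Dumitrescu and T\'oth~\cite{DT24} count the orders in
which hull vertices can be removed one at a time, whereas we optimize over such
orders. Eppstein~\cite{Eppstein25} finds polygons and polyhedra without sharp
angles by repeatedly deleting sharp vertices. Our cores are an instance of his
decremental construction.

\head{Borrowed techniques.}
Step~3 in the proof of Lemma~\ref{lem:key} is a discrete form of Kaufman's
energy argument for projections~\cite{Kaufman68}. The adjustment of offsets in
Section~\ref{subsec:offsets} follows the pattern of ascending
auctions~\cite{DGS86} and of the Oliker--Prussner scheme for the
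Monge--Amp\`ere equation~\cite{OP88}. Both arguments are given in full.

\head{Roadmap.}
Section~\ref{sec:model} fixes notation, and Section~\ref{sec:rankings} turns the
matching problem into one about ordering points. Section~\ref{sec:removal}
proves the removal theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} give
the two sides of the volume law. Section~\ref{sec:radii} treats drift and radii.

\section{Model and Notation}\label{sec:model}

\head{Agents and preferences.}
A \emph{market} has two sides $A$ and $B$, each of size $n\ge3$. Every $a\in A$
has a strict complete order $\succ_a$ on $B$ and an attribute vector
$\vecu(a)\in\R^m_{\ge0}$. The attribute vectors are pairwise distinct, so we may
identify $A$ with the set of these vectors. Every $b\in B$ has a salience vector
$\vecs(b)$ in
\[
\Lambda:=\Bigl\{t\in\R^m_{\ge0}:\ \sum_i t_i=1\Bigr\}
\]
and prefers higher values of $\vecs(b)\cdot\vecu(a)$, with ties broken by a
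fixed rule. A \emph{profile} is a tuple $S=(\vecs(b))_{b\in B}$. A
\emph{matching} is a bijection $\mu:A\to B$. A pair $(a,b)$ \emph{blocks} $\mu$
if both agents prefer each other to their partners, and $\mu$ is \emph{stable}
if no pair blocks it.

\head{Robustness region.}
Let $\cH_\mu(b):=\{a:\ b\succ_a\mu(a)\}$. Following~\cite{RRK26}, put
\[
\cP_\mu(b):=\{t\in\Lambda:\ t\cdot\vecu(\mu^{-1}(b))\ge t\cdot\vecu(a)
\ \ \forall a\in\cH_\mu(b)\},\qquad \cP_\mu:=\prod_{b\in B}\cP_\mu(b).
\]
If $\mu$ is stable at $S$, then $S\in\cP_\mu$. The converse holds when all the
inequalities are strict, as they are in the interior of $\cP_\mu$. Here and
below, interiors in $\Lambda$ are taken relative to its affine hull. With $\nu$
the uniform probability measure on $\Lambda$, define
\[
\Vol(\cP_\mu):=\prod_{b\in B}\nu(\cP_\mu(b)),\qquad
\Safe(\mu):=\sum_{b\in B}\nu(\cP_\mu(b)).
\]
Ties have probability zero. Hence, under independent uniform saliences, these
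are the probability that $\mu$ is stable and the expected number of $B$-agents
in no blocking pair. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\Vol(\cP_\mu)^{1/n}\le\Safe(\mu)/n .
\end{equation}

\head{Cells.}
For a finite set $Y\subset\R^m$ and $x\in Y$, the \emph{cell} of $x$ in $Y$ is
\[
K(x,Y):=\{t\in\Lambda:\ t\cdot x\ge t\cdot q\ \ \forall q\in Y\}.
\]
The cells of a nonempty set are convex polytopes that cover $\Lambda$. They can
only shrink when $Y$ grows. The \emph{cells of a ranking} $x_1,\dots,x_n$ are
the sets $K_i:=K(x_i,\{x_i,\dots,x_n\})$.

\head{Small simplices.}
For $t\in\Lambda$ and $0<\delta\le1$, let
$\Lambda(t,\delta):=(1-\delta)t+\delta\Lambda$. This subset of $\Lambda$ has
measure $\delta^{m-1}$, and its points are within $\ell_1$ distance $2\delta$ of
$t$. A set is \emph{$\delta$-wide} if it contains $\Lambda(t,\delta)$ for some
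$t\in\Lambda$.

\head{Conventions.}
The symbol $\|\cdot\|$ without a subscript is the $\ell_\infty$ norm, and
$e_1,\dots,e_m$ are the standard basis vectors. The letters $c$ and $C$ denote
positive constants that depend only on $m$ and may change from line to line.

\section{From Matchings to Rankings}\label{sec:rankings}

We first eliminate the preferences of side $A$. In \emph{serial dictatorship}
under a ranking of $A$, the agents choose in that order, and each takes its
favorite remaining member of $B$.

\begin{lemma}[Reduction to rankings]\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item[(i)] If $\mu$ results from serial dictatorship under the ranking
$x_1,\dots,x_n$, then $\cP_\mu(\mu(x_i))\supseteq K_i$ for all $i$.
\item[(ii)] Suppose that all agents of $A$ have the list
$b_1\succ\dots\succ b_n$. For any matching $\mu$, the ranking
$x_i:=\mu^{-1}(b_i)$ satisfies $\cP_\mu(b_i)=K_i$ for all $i$.
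\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x_j$ prefers $\mu(x_i)$ to its own choice, then $\mu(x_i)$ was taken
before $x_j$ chose. So $\cH_\mu(\mu(x_i))\subseteq\{x_{i+1},\dots,x_n\}$.
(ii) Here $\cH_\mu(b_i)=\{x_{i+1},\dots,x_n\}$.
\end{proof}

For given attributes, a common list is therefore the worst case. The task is to
rank a point set so that $\prod_i\nu(K_i)$ is large.

\section{Removing Round Sets}\label{sec:removal}

We would like to build the ranking by repeatedly removing a point with a large
cell. This fails when all remaining points have small cells, as happens for
closely spaced points on a convex arc. On the arc, however, deleting a short
stretch of points gives the next point a large cell, and the rest can then be
removed in order. This section shows that a small deletion with this effect
exists for every point set.

\subsection{Round sets and cores}

Fix $\delta\in(0,1/3]$ and $\theta>0$, and write $L:=\ln(1/\delta)\ge1$.

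\begin{definition}[Round set]
A finite set $Y\subset\R^m$ is \emph{$(\delta,\theta)$-round}, or simply
\emph{round}, if for every $x\in Y$ the cell $K(x,Y)$ has measure less than
$\theta$ and is not $\delta$-wide.
\end{definition}

Since cells shrink as points are added, a union of round sets is round. So every
finite $Y$ has a largest round subset, possibly empty, which we call $\core(Y)$.
If $Y\subseteq Y'$, then $\core(Y)\subseteq\core(Y')$. The core is found by
deleting points that violate the definition until none is left, because such a
point belongs to no round subset of the current set.

Let $X\subset\R^m$ be finite. Give each $x\in X$ an \emph{offset}
$\varphi_x\in\R$, draw $\omega$ uniformly from $[0,1]^m$, and set
\[
h_\omega(x):=\varphi_x+\omega\cdot x,\qquad
Y_\omega(x):=\{q\in X:\ h_\omega(q)\le h_\omega(x)\}.
\]
We say that $x$ is \emph{stuck} at $\omega$ if $x\in\core(Y_\omega(x))$. Let
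$\pi_x$ be the probability of this event, and let $Z(\omega)$ be the set of
stuck points. In a nonempty round subset of $X$, a point with the largest value
of $h_\omega$ is stuck. Therefore
\begin{equation}\label{eq:hit}
X\setminus Z(\omega)\ \text{ has no nonempty round subset, for every }\omega .
\end{equation}
It remains to find offsets that make every $\pi_x$ small. We will often use the
following bound, obtained by conditioning on all but one coordinate of $\omega$.
For $v\ne0$ and any interval $I$,
\begin{equation}\label{eq:anti}
\Pr[\omega\cdot v\in I]\le|I|/\|v\| .
\end{equation}

\subsection{Some point is rarely stuck}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:key}
There is $\kappa_0>0$, depending only on $m$, with the following property. Let
$\eps\in(0,1]$ and $n\theta\delta^2L^2\le\kappa_0\eps^8$. Then for every
nonempty $X\subset\R^m$ with $|X|\le n$, and for all offsets, some $x\in X$ has
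$\pi_x<\eps$.
\end{lemma}

\begin{proof}
We count the points that are optimal, for a given salience vector, in at least
one of the cores $\core(Y_\omega(q))$. Roundness bounds their average number by
$n\theta$. If all points are often stuck, we will find about $1/\delta$ of them
in each of about $1/\delta$ disjoint ranges of scores.

Suppose that $\pi_x\ge\eps$ for all $x\in X$. Then $X$ has a nonempty round
subset. Its cells cover $\Lambda$, so $n\theta\ge1$, and hence
\begin{equation}\label{eq:small}
\delta L\le\sqrt{\kappa_0}\,\eps^4 .
\end{equation}
Put $\sigma:=72m^2\delta/\eps$. For small $\kappa_0$ we have
$\delta\le\sigma\le1/2$. No constant below depends on $\kappa_0$.

\head{Step 1: There are few leaders.}
Call $w\in X$ a \emph{leader} for $(\omega,t)$ if, for some $q\in X$, it is a
point of $\core(Y_\omega(q))$ that maximizes $t\cdot w$ over this core. For
fixed $\omega$, these cores are nested. The set of $t\in\Lambda$ for which $w$
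is a leader is therefore empty, or equal to the cell of $w$ in the smallest core
containing $w$. Its measure is less than $\theta$, so
\begin{equation}\label{eq:few}
\int_\Lambda\#\{\text{leaders for }(\omega,t)\}\,d\nu(t)\le n\theta .
\end{equation}

Let $\Delta\in[2\sigma,1]$ be a number to be chosen later. For fixed
$(\omega,t)$ and real $\lambda$, define
\[
G(\lambda):=\max_{q\in X}\bigl(\lambda\,t\cdot q-h_\omega(q)\bigr),\qquad
D(\lambda):=\frac{G(\lambda)-G(\lambda-\Delta)}{\Delta}.
\]
Let $N(\omega,t,\lambda)$ be the number of leaders $w$ with
$D(\lambda)<t\cdot w<D(\lambda+\Delta)$. Since $G$ is convex, $D$ is
nondecreasing. So the values of $\lambda$ at which a given leader is counted
form a set of diameter at most $\Delta$.

Now draw $y$ uniformly from $[1,2]^m$, independently of $\omega$, and define $z$,
$\lambda$ and $t$ by
\[
z:=y+\omega=\lambda t,\qquad \lambda=\|z\|_1\in[m,3m],\qquad t\in\Lambda .
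\]
For fixed $\omega$ we have
$dy=\lambda^{m-1}\,d\lambda\,d\nu(t)/(m-1)!$. Integrating first over $\lambda$
and then using~\eqref{eq:few}, we obtain a constant $C_1$ such that
\begin{equation}\label{eq:Nupper}
\E_{y,\omega}\,N\le C_1\Delta\,n\theta .
\end{equation}

In the remaining steps we bound $\E_\omega N$ from below. Fix a $y$ for which
$y\cdot q-\varphi_q$ has a unique maximizer $x\in X$; almost every $y$ has this
property. Define the \emph{gap} of $q\in X$ by
\[
g(q):=(y\cdot x-\varphi_x)-(y\cdot q-\varphi_q)\ \ge\ 0 .
\]
Gaps do not depend on $\omega$. Since $y\cdot q-\varphi_q=z\cdot q-h_\omega(q)$,
for all $q,w\in X$ we have
\begin{align}
\lambda\,t\cdot q-h_\omega(q)&=G(\lambda)-g(q),\label{eq:gapG}\\
g(q)-g(w)&=z\cdot(w-q)+h_\omega(q)-h_\omega(w).\label{eq:gap}
\end{align}
For $q\ne x$, write $\bar q:=(q-x)/\|q-x\|$.

\head{Step 2: Points with small gaps lie in many directions from $x$.}
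Suppose that $x$ is stuck at $\omega$. Its cell in $\core(Y_\omega(x))$ does not
contain $\Lambda(t,\delta)$. So there are $t'\in\Lambda(t,\delta)$ and
$q\in Y_\omega(x)$ with $t'\cdot(x-q)<0$. Then $q\neq x$ and
$t\cdot(x-q)\le2\delta\|q-x\|$. By~\eqref{eq:gap} with $w=x$,
\begin{equation}\label{eq:witness}
0\le g(q)\le z\cdot(x-q)\le6m\delta\|q-x\| .
\end{equation}
Call the first $q\ne x$ satisfying~\eqref{eq:witness}, in a fixed enumeration of
$X$, the \emph{witness}. Let $\xi$ be the distribution of the witness
conditional on $x$ being stuck. It is a probability measure on
$X\setminus\{x\}$ that depends on $y$ but not on $\omega$. Every $q$ in its
support has $g(q)\le6m\delta\|q-x\|$.

Let $\|v\|=1$ and $\rho\ge\delta$. If the witness satisfies
$\|\bar q-v\|\le\rho$, then~\eqref{eq:witness} gives
$|z\cdot v|\le6m\delta+3m\rho\le9m\rho$. By~\eqref{eq:anti}, this has
probability at most $18m\rho$. Since $\pi_x\ge\eps$,
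\begin{equation}\label{eq:spread}
\xi\{q:\ \|\bar q-v\|\le\rho\}\le18m\rho/\eps .
\end{equation}

\head{Step 3: These points have many different scores.}
Call $q$ \emph{useful} at $\omega$ if it lies in the support of $\xi$, is stuck
at $\omega$, and satisfies $|z\cdot\bar q|\ge\eps/4$. By~\eqref{eq:anti}, each
point of the support is useful with probability at least
$\eps-\eps/2=\eps/2$. Put $\eta_q:=t\cdot(q-x)$. A useful point has
$|\eta_q|\ge\eps\|q-x\|/(12m)>0$, and therefore
\begin{equation}\label{eq:useful}
g(q)\le\sigma|\eta_q| .
\end{equation}

Partition $\R\setminus\{0\}$ into the \emph{bins}
$\pm[e^{2\sigma j},e^{2\sigma(j+1)})$, $j\in\mathbb Z$, and place each useful
$q$ in the bin containing $\eta_q$. Let $M$ be the number of occupied bins. Let
$Q$ be the sum of the squares of their $\xi$-masses.

Suppose that distinct useful points $q,q'$ share a bin. Then
$|\eta_q-\eta_{q'}|\le(e^{2\sigma}-1)|\eta_q|\le4\sigma\|q-x\|$, so
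$|z\cdot(q-q')|\le12m\sigma\|q-x\|$. The triangle inequality gives
$\|\bar q-\bar q'\|\le2\|q-q'\|/\|q-x\|$. By~\eqref{eq:anti}, the probability
that a given pair is useful and shares a bin is thus at most
$48m\sigma/\|\bar q-\bar q'\|$. Hence
\[
\E_\omega Q\le\sum_{q,q'}\xi(q)\xi(q')
\min\Bigl\{1,\frac{48m\sigma}{\|\bar q-\bar q'\|}\Bigr\},
\]
where the minimum is $1$ if $\bar q=\bar q'$. Fix $q$, and split the sum over
$q'$ according to whether $\|\bar q-\bar q'\|$ lies in $[0,\sigma]$ or in
$(2^{j-1}\sigma,2^j\sigma]$ for some $j\ge1$. By~\eqref{eq:spread}, each range
contributes at most $C\sigma/\eps$. Since $\|\bar q-\bar q'\|\le2$, at most $CL$
ranges occur. So $\E_\omega Q\le C\sigma L/\eps$.

Two applications of the Cauchy--Schwarz inequality give
\[
\eps/2\ \le\ \E_\omega\,\xi\{\text{useful points}\}\ \le\ \E_\omega\sqrt{MQ}
\ \le\ \sqrt{\E_\omega M\cdot\E_\omega Q}.
\]
Consequently there is a constant $C_2\ge6m^2$ such that
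\begin{equation}\label{eq:M0}
\E_\omega M\ \ge\ M_0:=\frac{\eps^4}{C_2\,\delta L}.
\end{equation}

\head{Step 4: Different scores give different leaders.}
Fix $\omega$. Keep the occupied bins with $j$ even or those with $j$ odd,
whichever are more numerous, and choose one useful \emph{representative} from
each. There are at least $M/2$ representatives. If two of them have values
$\eta_q$ of the same sign, these values differ by a factor of more than
$e^{2\sigma}$. Since $1+\sigma\le1/(1-\sigma)\le e^{2\sigma}$, the intervals
\[
J_q:=[\eta_q,\ \eta_q+\sigma|\eta_q|]
\]
of the representatives are pairwise disjoint. None of them contains $0$.

For a representative $q$, let $w$ maximize $t\cdot w$ over
$\core(Y_\omega(q))$. Then $w$ is a leader. This core contains $q$, so
$t\cdot w\ge t\cdot q$. Also $h_\omega(w)\le h_\omega(q)$, so~\eqref{eq:gap}
gives $\lambda\,t\cdot(w-q)\le g(q)$. As $\lambda\ge1$, \eqref{eq:useful} shows
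that $t\cdot(w-x)\in J_q$. Distinct representatives thus give distinct leaders.

We now check that $N$ counts all but a few of these leaders. Let $\eta^+$ and
$\eta^-$ be the largest values of $|\eta_q|$ among representatives with
$\eta_q>0$ and $\eta_q<0$, respectively, with value $0$ if there is none.
By~\eqref{eq:gapG}, every $q\in X$ satisfies
$G(\lambda\pm\Delta)\ge G(\lambda)-g(q)\pm\Delta\,t\cdot q$. Apply this to the
representative attaining $\eta^\pm$, or to $x$ if there is none.
With~\eqref{eq:useful}, we get
\[
D(\lambda+\Delta)\ge t\cdot x+(1-\sigma/\Delta)\eta^+,\qquad
D(\lambda)\le t\cdot x-(1-\sigma/\Delta)\eta^- .
\]
So the leader of a representative $q$ of sign $\pm$ is counted whenever
$(1+\sigma)|\eta_q|<(1-\sigma/\Delta)\eta^\pm$. If this inequality fails, then
\[
1\le\frac{\eta^\pm}{|\eta_q|}\le\frac{1+\sigma}{1-\sigma/\Delta}
\le e^{3\sigma/\Delta},
\]
where we used $2\sigma\le\Delta\le1$. This leaves room for at most
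$1+3/(2\Delta)\le3/\Delta$ representatives of each sign. Therefore
\begin{equation}\label{eq:Nlower}
N\ge M/2-6/\Delta .
\end{equation}

\head{Step 5: Comparing the two counts.}
Choose $\Delta:=24/M_0=24C_2\delta L/\eps^4$, which does not depend on $y$ or
$\omega$. Since $C_2\ge6m^2$, we have $\Delta\ge2\sigma$. By~\eqref{eq:small},
$\Delta\le1$ if $\kappa_0$ is small. Now~\eqref{eq:M0} and~\eqref{eq:Nlower}
give $\E_\omega N\ge M_0/4$ for almost every $y$. Comparing
with~\eqref{eq:Nupper} yields $M_0^2\le96C_1n\theta$, that is,
\[
n\theta\delta^2L^2\ge\frac{\eps^8}{96C_1C_2^2}.
\]
This contradicts the hypothesis when $\kappa_0<1/(96C_1C_2^2)$.
\end{proof}

\subsection{Adjusting the offsets}\label{subsec:offsets}

Lemma~\ref{lem:key} applies to all subsets and all offsets. This lets us pass
from one rarely stuck point to offsets under which every point is rarely stuck.
Put $\kappa:=\kappa_0/2^8$.

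\begin{theorem}[Removal of round sets]\label{thm:removal}
Let $m\ge2$, $\eps\in(0,1]$, $\delta\in(0,1/3]$ and $\theta>0$, and suppose that
\begin{equation}\label{eq:hyp}
n\,\theta\,\delta^2\ln^2(1/\delta)\le\kappa\,\eps^8 .
\end{equation}
Then every set $X$ of $n\ge2$ points in $\R^m$ has a subset $Z$ with
$|Z|\le\eps n$ such that $X\setminus Z$ has no nonempty $(\delta,\theta)$-round
subset.
\end{theorem}

\begin{proof}
Let $d_{\min}$ and $d_{\max}$ be the smallest and largest $\ell_\infty$
distances between distinct points of $X$, and let
$\beta:=\eps d_{\min}/(2n)$. Start with all offsets equal to $0$. While some $x$
has $\pi_x>\eps$, lower $\varphi_x$ by $\beta$.

Consider one such step. For $q\ne x$, the set $Y_\omega(q)$ can only grow, so
$\pi_q$ does not decrease. The set $Y_\omega(x)$ changes only if, for some
$q\ne x$, the number $\omega\cdot(x-q)$ lies in a certain interval of length
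$\beta$. By~\eqref{eq:anti}, $\pi_x$ falls by at most
$n\beta/d_{\min}=\eps/2$. It follows that, at all times, every point with a
negative offset has $\pi_x\ge\eps/2$.

We claim that no offset ever falls below $-nmd_{\max}$. Otherwise, when the $n$
offsets and the number $0$ are sorted, two consecutive values differ by more
than $md_{\max}$. Let $X'$ be the nonempty set of points whose offsets are at
most the smaller of these two values. All these offsets are negative. Since
$|\omega\cdot(x-q)|\le md_{\max}$, we have $Y_\omega(x)\subseteq X'$ for all
$x\in X'$ and all $\omega$. So for $x\in X'$, the probability $\pi_x$ is the
same whether computed in $X$ or in $X'$, and it is at least $\eps/2$. This
contradicts Lemma~\ref{lem:key} for $X'$ and $\eps/2$.

The procedure therefore stops after at most
\begin{equation}\label{eq:steps}
n\cdot\frac{nmd_{\max}}{\beta}=\frac{2mn^3d_{\max}}{\eps\,d_{\min}}
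\end{equation}
steps. At that point $\E|Z(\omega)|=\sum_x\pi_x\le\eps n$. Choose $\omega$ with
$|Z(\omega)|\le\eps n$ and apply~\eqref{eq:hit}.
\end{proof}

\section{Finding a Matching with a Large Robustness Region}\label{sec:lower}

The deleted agents must still be matched, and a single cell of measure zero
would make the whole volume vanish. We therefore insert each of them into the
ranking at a moment when its cell is not too small.

\begin{lemma}[A ranking with large cells]\label{lem:ranking}
There is $\theta\in(0,1)$ with $\theta\ge c\,(n\ln^{10}n)^{-\alpha}$ such that
every set $X$ of $n\ge3$ points in $\R^m$ has a ranking with the following
properties. All cells have measure at least $\theta/(2n)$, and all but at most
$n/\ln n$ of them have measure at least $\theta/2$.
\end{lemma}

\begin{proof}
Take
\[
\eps:=\frac1{\lceil\ln n\rceil},\qquad
\delta:=\frac1{\lceil C_3(n\ln^{10}n)^{1/(m+1)}\rceil},\qquad
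\theta:=\delta^{m-1}.
\]
Then $n\theta\delta^2\le C_3^{-(m+1)}(\ln n)^{-10}$ and
$\ln(1/\delta)\le\ln(2C_3)+4\ln n$. So~\eqref{eq:hyp} holds if the constant
$C_3\ge3$ is large enough. A $\delta$-wide cell has measure at least $\theta$,
so a set is round exactly when all its cells have measure less than $\theta$.
Theorem~\ref{thm:removal} gives a set $Z$ with $|Z|\le n/\ln n$ such that every
nonempty subset of $X\setminus Z$ has a cell of measure at least $\theta$.

Let $Y$ be the set of points not yet ranked. If some $q\in Y\cap Z$ has
$\nu(K(q,Y))\ge\theta/(2n)$, rank $q$ next. Otherwise, the cells $K(q,Y)$ with
$q\in Y\cap Z$ have total measure at most $\theta/2<1$. So $Y\setminus Z$ is
nonempty, and it contains a point $x$ with
$\nu(K(x,Y\setminus Z))\ge\theta$. Since
\begin{equation}\label{eq:cover}
K(x,Y\setminus Z)\subseteq K(x,Y)\cup\bigcup_{q\in Y\cap Z}K(q,Y),
\end{equation}
we have $\nu(K(x,Y))\ge\theta/2$. Rank $x$ next, and repeat.
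\end{proof}

Combining this ranking with Section~\ref{sec:rankings} gives the main guarantee.

\begin{theorem}[Volume guarantee]\label{thm:lower}
Fix $m\ge2$. For any $n\ge3$ distinct attribute vectors there is a ranking of
$A$ such that, for all strict preferences of side $A$, the matching $\mu$
produced by serial dictatorship satisfies
\[
\Vol(\cP_\mu)\ge\Bigl(\frac{c}{n^\alpha(\ln n)^{10\alpha}}\Bigr)^{n},\qquad
\Safe(\mu)\ge\frac{c\,n^{2/(m+1)}}{(\ln n)^{10\alpha}} .
\]
If the attribute vectors lie in $\{0,\dots,U\}^m$, such a ranking can be
computed deterministically in time polynomial in $n$ and $U$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reduction}(i) and~\ref{lem:ranking},
\[
\Vol(\cP_\mu)\ge(\theta/2)^n\,n^{-n/\ln n}=\bigl(\theta/(2e)\bigr)^n .
\]
The bound on $\Safe(\mu)$ follows from~\eqref{eq:amgm}.

For the algorithm we use two standard facts about fixed dimension. The
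full-dimensional regions of a rational hyperplane arrangement can be listed in
polynomial time~\cite{Edelsbrunner87}. The volume of a rational polytope can be
computed exactly in polynomial time~\cite{Lawrence91}.

With the parameters of Lemma~\ref{lem:ranking}, computing a core takes $O(n^2)$
volume computations. For given offsets, the hyperplanes
$h_\omega(x)=h_\omega(q)$ cut $[0,1]^m$ into $O(n^{2m})$ open regions, and
$Z(\omega)$ is constant on each of them. So every $\pi_x$ can be computed
exactly. By~\eqref{eq:steps}, the offsets are changed $O(n^3U\ln n)$ times, and
they remain multiples of the rational number $\beta$. At the end, choose a
region that minimizes $|Z(\omega)|$ and build the ranking as in
Lemma~\ref{lem:ranking}.
\end{proof}

The ranking ignores the lists of side $A$. Hence no agent of $A$ can gain by
misreporting its list.

\section{Markets in Which Every Region Is Small}\label{sec:upper}

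We now show that the exponent $\alpha$ cannot be improved. In the \emph{random
common-list market}, the attribute vectors are independent and uniform in
$[0,1]^m$, and all agents of $A$ have the same list.

\subsection{An upper bound for all matchings}

We use one elementary fact. Let $T$ be a simplex of maximum volume with vertices
in a compact set $K$ that affinely spans $\R^d$. Every point of $K$ has
barycentric coordinates at least $-1$ with respect to $T$, since otherwise
exchanging it for a vertex would increase the volume. Thus $K$ lies in the copy
of $T$ scaled by $d+2$ about its centroid.

Let $\ell:=\lceil\ln n\rceil+m+1$. Call a set of $n$ points in $[0,1]^m$
\emph{scattered} if every convex set of Lebesgue volume at most $1/n$ contains
fewer than $\ell$ of them.

\begin{lemma}\label{lem:scattered}
For fixed $m$, a set of $n$ independent uniform points in $[0,1]^m$ is scattered
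with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The points are almost surely in general position. Suppose that a convex set of
volume at most $1/n$ contains $\ell$ of them, and take a largest simplex on
these $\ell$ points. Its enlarged copy has volume at most $(m+2)^m/n$ and
contains $j:=\lceil\ln n\rceil$ further points. A union bound over the vertices
and these further points bounds the probability by
$n^{m+1}(m+2)^{mj}/j!=o(1)$.
\end{proof}

\begin{lemma}[Few large cells]\label{lem:tail}
In every ranking of a scattered set, and for every $\theta\in(0,1]$, at most
\[
C\,n^{1/m}\,\theta^{-(m+1)/m}\ln n
\]
cells have measure at least $\theta$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the ranking, and let $I:=\{i:\ \nu(K_i)\ge\theta\}$. Fix
$i\in I$. By the fact above with $d=m-1$, the cell $K_i$ contains a simplex with
vertices $v_1,\dots,v_m$ and measure at least $\theta/(m+1)^{m-1}$. This measure
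equals $|\det(v_1,\dots,v_m)|$. Let $T_i$ be the set of convex combinations of
$v_1,\dots,v_m$ with all coefficients at least $1/(2m)$. It is a copy of the
simplex scaled by $1/2$, so $\nu(T_i)\ge c\theta$.

Let $t\in T_i$ and $\tau>0$. Every $q\in\{x_i,\dots,x_n\}$ has
$v_j\cdot(x_i-q)\ge0$ for all $j$. If also $t\cdot(x_i-q)\le\tau$, then
\[
0\le v_j\cdot(x_i-q)\le2m\tau\qquad(j=1,\dots,m).
\]
These inequalities place $q$ in a parallelepiped of volume
$(2m\tau)^m/|\det(v_1,\dots,v_m)|$. Choose $\tau:=c(\theta/n)^{1/m}\le1$, with
$c$ so small that this volume is at most $1/n$ for all $i\in I$. Then there are
fewer than $\ell$ such points $q$.

Now fix $t\in\Lambda$ and consider the indices $i\in I$ with $t\in T_i$. Their
scores $t\cdot x_i$ lie in $[0,1]$, which we cover by at most $2/\tau$ intervals
of length $\tau$. Applying the previous paragraph to the smallest index in each
interval shows that the interval receives fewer than $\ell$ indices. So $t$ lies
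in at most $2\ell/\tau$ of the sets $T_i$. Integrating over $t$ gives
$c\theta|I|\le2\ell/\tau$, as required.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $m\ge2$. With probability $1-o(1)$, every matching $\mu$ in the random
common-list market satisfies
\[
\Safe(\mu)\le C\,n^{2/(m+1)}\ln n,\qquad
\Vol(\cP_\mu)\le\Bigl(\frac{C\ln n}{n^\alpha}\Bigr)^{n}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scattered}, we may assume that the attribute set is scattered.
By Lemma~\ref{lem:reduction}(ii), the factors of $\cP_\mu$ are the cells of a
ranking. By Lemma~\ref{lem:tail}, the $j$-th largest of them has measure at most
$Cn^{1/(m+1)}j^{-m/(m+1)}\ln n$. Summing over $j\le n$ gives the first bound.
The second follows from~\eqref{eq:amgm}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together determine the worst case.
Small values of $n$ are covered by enlarging $C$.

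\begin{corollary}[The volume law]\label{cor:law}
For every fixed $m\ge2$ and all $n\ge3$,
\[
\Bigl(\frac{c}{n^\alpha(\ln n)^{10\alpha}}\Bigr)^{n}\le V_m(n)\le
\Bigl(\frac{C\ln n}{n^\alpha}\Bigr)^{n}.
\]
In particular, $V_m(n)=(n!)^{-\frac{m-1}{m+1}+o(1)}$ as $n\to\infty$.
\end{corollary}

\subsection{Ranking by a weighted sum}

A natural way to handle uncertain saliences is to give all of $B$ one
representative vector, such as the mean. This falls far short of the volume law,
whichever vector is used.

\begin{proposition}\label{prop:linear}
Fix $m\ge2$. With probability $1-o(1)$, the following holds in the random
common-list market for all $t_0\in\Lambda$. If $\mu$ is stable when every
$b\in B$ has salience $t_0$, then $\Vol(\cP_\mu)\le(C\ln n/n)^{(m-1)n}$.
\end{proposition}

\begin{proof}
Intersections of two open halfspaces have VC dimension bounded in terms of $m$.
By the $\eps$-net theorem~\cite{HW87}, with probability $1-o(1)$ every such
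intersection that misses all $n$ points meets the cube in volume at most
$C\ln n/n$.

In the ranking of Lemma~\ref{lem:reduction}(ii), stability makes the scores
$t_0\cdot x_i$ nonincreasing. So for $t\in K_i$, the wedge
$\{q:\ t_0\cdot(q-x_i)<0<t\cdot(q-x_i)\}$ misses all the points. Its angle is
the angle between $t$ and $t_0$, which is at least $c\|t-t_0\|$. If $\gamma_i$
is the distance from $x_i$ to the boundary of the cube, the wedge meets the cube
in volume at least $c\gamma_i^m\|t-t_0\|$. Hence
$\nu(K_i)\le\bigl(C\ln n/(n\gamma_i^m)\bigr)^{m-1}$.

The logarithm of the distance from a uniform point to the boundary is
integrable. By the law of large numbers, $\sum_i\ln(1/\gamma_i)\le Cn$ with
probability $1-o(1)$, and this sum does not depend on the ranking. Multiplying
the bounds on $\nu(K_i)$ completes the proof.
\end{proof}

\section{Drift and Individual Radii}\label{sec:radii}

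So far, all saliences have ranged over the whole simplex. We now connect the
results to the local perturbations studied in~\cite{RRK26}. Fix a norm $\ell_p$
with $p\in\{1,2,\infty\}$.

\subsection{Random drift from a nominal profile}

Under \emph{$\rho$-drift} from a profile $S$, each $b$ independently receives a
uniform salience vector from
$\{t\in\Lambda:\ \|t-\vecs(b)\|_p\le\rho\}$. Different agents may now have
disjoint ranges of saliences, so we use several rankings.

\begin{theorem}[The law under drift]\label{thm:drift}
Fix $m\ge2$ and $\rho\in(0,1]$. There are $c_\rho,C_\rho>0$, depending only on
$m$ and $\rho$, such that the following hold for all $n\ge3$.
\begin{enumerate}
\item[(i)] For every market and every $S$, some matching (not necessarily stable
at $S$ itself) is stable after $\rho$-drift from $S$ with probability at least
$\bigl(c_\rho(n\ln^{10}n)^{-\alpha}\bigr)^n$.
\item[(ii)] In some market, this probability is at most
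$(C_\rho n^{-\alpha}\ln n)^n$ for every $S$ and every matching.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose a finite set $T\subset\Lambda$, depending only on $m$ and $\rho$,
such that every point of $\Lambda$ is within $\ell_1$ distance $\rho/2$ of $T$.
The drift ball of each $b$ then contains $\Lambda(t_b,\rho/4)$ for some
$t_b\in T$.

For $t\in T$, define $\vecu^t(a)$ to have $i$-th coordinate
$\bigl((1-\rho/4)t+(\rho/4)e_i\bigr)\cdot\vecu(a)$. This is an invertible linear
change of attributes, and
\[
s\cdot\vecu^t(a)=\bigl((1-\rho/4)t+(\rho/4)s\bigr)\cdot\vecu(a)
\qquad(s\in\Lambda).
\]
So a cell of measure $\zeta$ for $\vecu^t$ corresponds to the part of the
original cell that lies in $\Lambda(t,\rho/4)$, and that part has measure
$(\rho/4)^{m-1}\zeta$.

Apply Lemma~\ref{lem:ranking} to each $\vecu^t$. Give each $b$ the ranking for
$t_b$ as an artificial preference list, and let $\mu$ be stable for these lists
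and the true lists of $A$~\cite{GS62}. Every agent of $\cH_\mu(b)$ comes after
$\mu^{-1}(b)$ in the list of $b$. Thus $\cP_\mu(b)$ contains the cell of
$\mu^{-1}(b)$ in that ranking. At most $|T|n/\ln n$ agents of $A$ are among the
exceptions of Lemma~\ref{lem:ranking} for some $t\in T$. The probability that
$\mu$ is stable is therefore at least
\[
\bigl((\rho/4)^{m-1}\theta/2\bigr)^n\,n^{-|T|n/\ln n}
=\bigl((\rho/4)^{m-1}e^{-|T|}\,\theta/2\bigr)^n .
\]

(ii) Each drift ball contains $\Lambda(\vecs(b),\rho/2)$. So the probability is
at most $(2/\rho)^{(m-1)n}\Vol(\cP_\mu)$. Apply Theorem~\ref{thm:upper},
enlarging $C_\rho$ to cover small $n$.
\end{proof}

\subsection{A cube-root law for individual radii}

Fix a support budget $k\in\{1,\dots,m\}$. As in~\cite{RRK26}, a vector
$\hat s\in\Lambda$ is an \emph{admissible perturbation} of $\vecs(b)$ if it
agrees with a positive multiple of $\vecs(b)$ outside a set of at most $k$
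coordinates. For $\mu$ stable at $S$, let $r_b(\mu,S)$ be the supremum of all
$r$ such that every admissible perturbation within $\ell_p$ distance $r$ of
$\vecs(b)$ lies in $\cP_\mu(b)$. The robustness radius of~\cite{RRK26} is
governed by the smallest of these numbers. We ask how large most of them can be
made.

\begin{theorem}[Individual radii]\label{thm:radius}
Fix $m\ge2$, $k\in\{1,\dots,m\}$ and $p\in\{1,2,\infty\}$, and let $n\ge3$.
\begin{enumerate}
\item[(i)] For every market and every $\eps\in[1/n,1]$, there are a profile $S$
and a matching $\mu$ stable at $S$ such that all but at most $\eps n$ agents
$b\in B$ satisfy
\[
r_b(\mu,S)\ge c\Bigl(\frac{\eps^8}{n\ln^2n}\Bigr)^{1/3}.
\]
\item[(ii)] In some market, for every $S$, every $\mu$ stable at $S$ and every
$r\in(0,1]$, at most $Cr^{-3/2}\sqrt n\,\ln n$ agents have $r_b(\mu,S)>r$.
\end{enumerate}
\end{theorem}

By (ii), for any fixed $\gamma>0$, only $o(n)$ agents in that market can have
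radius above $n^{-1/3+\gamma}$.

\begin{proof}
(i) We first show that there is a constant $C_0$ such that every cell $K$ with
$\nu(K)\ge C_0\delta$ is $\delta$-wide. By John's theorem~\cite{John48}, a cell
of positive measure contains an $(m-1)$-dimensional ellipsoid whose concentric
copy scaled by $m-1$ contains the cell. If all semi-axes are at least $2\delta$,
then $K\supseteq\Lambda(t,\delta)$, where $t$ is the center. Otherwise $K$ lies
in a slab of width $4(m-1)\delta$, and so $\nu(K)<C_0\delta$.

Put $\delta:=c_0\bigl(\eps^8/(n\ln^2n)\bigr)^{1/3}$ and $\theta:=C_0\delta$.
Since $\ln(1/\delta)\le\ln(1/c_0)+4\ln n$, condition~\eqref{eq:hyp} holds for a
small enough constant $c_0\le1/3$. Theorem~\ref{thm:removal} gives a set $Z$ of
at most $\eps n$ agents such that every nonempty subset of $A\setminus Z$ has a
$\delta$-wide cell.

Let $Y$ be the set of agents not yet ranked. If some agent of $Y\cap Z$ has a
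cell of positive measure in $Y$, rank it next. Otherwise $Y\setminus Z$ is
nonempty, and $K(x,Y\setminus Z)\supseteq\Lambda(t,\delta)$ for some
$x\in Y\setminus Z$ and $t\in\Lambda$. By~\eqref{eq:cover}, the closed set
$K(x,Y)$ contains almost all of $\Lambda(t,\delta)$, and hence all of it. Rank
$x$ next. In the resulting ranking every cell has nonempty interior, and the
cells of agents outside $Z$ are $\delta$-wide.

Let $\mu$ come from serial dictatorship under this ranking. If
$\mu^{-1}(b)\in Z$, let $\vecs(b)$ be any interior point of that agent's cell.
Otherwise let $\vecs(b):=(1-\delta)t+\delta(1/m,\dots,1/m)$, where
$\Lambda(t,\delta)$ lies in the cell. By Lemma~\ref{lem:reduction}(i), $S$ is
interior to $\cP_\mu$, so $\mu$ is stable at $S$. In the second case, every
$\hat s\in\Lambda$ with $\|\hat s-\vecs(b)\|_p\le\delta/m$ satisfies
$\hat s\ge(1-\delta)t$ in each coordinate, and thus lies in
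$\Lambda(t,\delta)$. Hence $r_b(\mu,S)\ge\delta/m$.

(ii) By enlarging $C$, we may assume that $n$ is large. Take a scattered set of
$n$ points in $[0,1]^2$ and append $m-2$ zero coordinates. Give side $A$ a
common list. By Lemma~\ref{lem:reduction}(ii), $\mu$ determines a ranking of the
planar points.

Suppose that $r_b(\mu,S)>r$. For $i=1,2$, the vector
$(1-r/2)\vecs(b)+(r/2)e_i$ is admissible for every $k\ge1$ and is within
distance $r$ of $\vecs(b)$. So both vectors lie in $\cP_\mu(b)$. Their first two
coordinates have the same sum $\zeta\in(0,1]$. Dividing these coordinates by
$\zeta$ gives two points in the planar cell of $\mu^{-1}(b)$ whose first
coordinates differ by $r/(2\zeta)\ge r/2$. This cell is an interval, so it has
measure at least $r/2$. Lemma~\ref{lem:tail} with $m=2$ and $\theta=r/2$ bounds
the number of such $b$.
\end{proof}

\section{Summary and Conclusions}

We determined, up to logarithmic factors per agent, the volume of the robustness
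region that can be guaranteed in one-to-one markets with a fixed number $m$ of
attributes and distinct attribute vectors. The guarantee is
$(n!)^{-(m-1)/(m+1)+o(1)}$, and a single ranking of side $A$ attains it.
Attribute structure thus improves on the unstructured bound $1/n!$ by a power of
$n!$, although in the worst case it does not make stability likely. The same
removal theorem gives the sharp exponent $1/3$ for the radii of most agents at
the best profile.

Several questions remain. The logarithmic factors in our bounds do not match.
Our algorithm is polynomial in the magnitude of integer attributes, and we do
not know one that is polynomial in their bit length. It meets the worst-case
guarantee but need not maximize the volume in a given market. Finally,
Theorem~\ref{thm:drift} assumes a fixed drift radius, and it would be
interesting to know whether the exponent survives when this radius shrinks
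polynomially with $n$.

\begin{thebibliography}{99}

\bibitem{Andrews63} G.~E. Andrews. A lower bound for the volume of strictly
convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.},
106, 1963.

\bibitem{Aziz20} H.~Aziz, P.~Bir\'o, S.~Gaspers, R.~de~Haan, N.~Mattei, and
B.~Rastegari. Stable matching with uncertain linear preferences.
\emph{Algorithmica}, 82, 2020. arXiv:1607.02917.

\bibitem{BL88} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap
coverings, random polytopes. \emph{Mathematika}, 35, 1988.

\bibitem{BGR08} N.~Bhatnagar, S.~Greenberg, and D.~Randall. Sampling stable
marriages: why spouse-swapping won't work. In \emph{Proc. SODA}, 2008.

\bibitem{CS20} J.~Calder and C.~K. Smart. The limit shape of convex hull
peeling. \emph{Duke Math. J.}, 169, 2020. arXiv:1805.08278.

\bibitem{CSS21} J.~Chen, P.~Skowron, and M.~Sorge. Matchings under preferences:
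strength of stability and tradeoffs. \emph{ACM Trans. Econ. Comput.}, 9, 2021.

\bibitem{DGS86} G.~Demange, D.~Gale, and M.~Sotomayor. Multi-item auctions.
\emph{J. Political Economy}, 94, 1986.

\bibitem{DT24} A.~Dumitrescu and G.~T\'oth. Peeling sequences. \emph{Discrete
Comput. Geom.}, 2024. arXiv:2211.05968.

\bibitem{Edelsbrunner87} H.~Edelsbrunner. \emph{Algorithms in Combinatorial
Geometry}. Springer, 1987.

\bibitem{Eppstein25} D.~Eppstein. Decremental greedy polygons and polyhedra
without sharp angles. In \emph{Proc. CCCG}, 2025. arXiv:2507.04538.

\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability
of marriage. \emph{Amer. Math. Monthly}, 69, 1962.

\bibitem{GMRV26} R.~R. Gangam, T.~Mai, N.~Raju, and V.~V. Vazirani. Robust
stable matchings: dealing with changes in preferences. arXiv:2601.07959, 2026.

\bibitem{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range
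queries. \emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem{John48} F.~John. Extremum problems with inequalities as subsidiary
conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience,
1948.

\bibitem{Kaufman68} R.~Kaufman. On Hausdorff dimension of projections.
\emph{Mathematika}, 15, 1968.

\bibitem{Lawrence91} J.~Lawrence. Polytope volume computation. \emph{Math.
Comp.}, 57, 1991.

\bibitem{OP88} V.~I. Oliker and L.~D. Prussner. On the numerical solution of the
equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its discretizations, I. \emph{Numer.
Math.}, 54, 1988.

\bibitem{RRK26} A.~Ronen, S.~S. Ravi, and S.~Kraus. Robustness of stable
matchings when attributes and salience determine preferences. arXiv:2602.04115,
2026.

\bibitem{ZY26} Y.~Zhang and M.~Yokoo. Feature-based uncertainty model for school
choice. arXiv:2602.12615, 2026.

\end{thebibliography}

\end{document}
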